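# RAAM Revisited: A Short Proof of the Performance Loss Bounds for Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the performance loss bounds of Petrik and Subramanian (2014) for *robust* state aggregation. Both the $L_\infty$ bound and the weighted $L_1$ bound follow from the robust Bellman equation by solving one scalar inequality. The argument uses no linear programs, occupancy frequencies, or value iterates, and it bounds the loss from every starting state. The weights printed in the original $L_1$ bound are incorrect, as a three-state example shows. We prove that bound with corrected weights, and the same example shows that both bounds are tight.

## 1 Introduction

State *aggregation* makes a large Markov decision process (MDP) manageable by grouping its states into cells and storing one value per cell. The price is a *performance loss*, the return given up by following the computed policy. When the states in each cell are averaged with fixed weights, an error $\epsilon$ in representing the optimal value function can cause a loss of order $\gamma\epsilon/(1-\gamma)^2$, where $\gamma$ is the discount factor (Van Roy, 2005).

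The RAAM algorithm of Petrik and Subramanian (2014) lets an adversary choose the weights. Their main result, Theorem 4.1, compares the return $\rho$ of the computed policy $\tilde\pi$ with that of the best policy $\pi^\star$ taking one action per cell:

$$\rho(\pi^\star)-\rho(\tilde\pi)\le 2\,\epsilon(v^\star)/(1-\gamma). \tag{1.1}$$

Here $\epsilon(v^\star)$ is the $L_\infty$ error in representing the value function of $\pi^\star$. The theorem also asserts that (1.1) is tight and that, under a concentration assumption, a weighted $L_1$ norm of a Bellman residual can replace $\epsilon(v^\star)$.

Our main contribution, in Section 4, is one elementary argument for both bounds. It rests on two observations made in Section 3: the robust value is at most its update under $\tilde\pi$ in *every* state, and at least its update under $\pi^\star$ in *some* state of each cell.

We depart from the printed theorem in one respect. Its $L_1$ weights interchange $\gamma$ with $1-\gamma$ and omit the concentration coefficient. Section 4.1 shows that the printed inequality is false for all parameter values except those at which it coincides with ours. Our weights are no larger than those in the original proof.

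## 2 Preliminaries

This section fixes the notation. Consider an MDP with finite state set $\bar{\mathcal S}$, finite action set $\mathcal A$, transition matrices $P_a$, reward vectors $r_a$, initial distribution $\alpha$, and discount factor $\gamma\in(0,1)$. For an action or a stationary policy $\pi$, write

$$T_\pi u=r_\pi+\gamma P_\pi u .$$

The value function $v_\pi$ is the solution of $v_\pi=T_\pi v_\pi$, and the return is $\rho(\pi)=\alpha^{\mathsf T}v_\pi$. All of these symbols refer to the original MDP.

An aggregation is a map $\theta$ from $\bar{\mathcal S}$ onto a set $\mathcal S$. Its fibers are the *cells*, and $x\sim y$ means $\theta(x)=\theta(y)$. The matrix $\Phi$ lifts $v\in\mathbb R^{\mathcal S}$ to the original states by $(\Phi v)(x)=v(\theta(x))$. A policy is *aggregated* when it is constant on each cell. The MDP has *concentration coefficient* $C$ for a distribution $\mu$ when $P_a(x,x')\le C\mu(x')$ for all $a,x,x'$ (Munos, 2005). Summing over $x'$ shows that $C\ge1$.

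Inequalities between vectors, and sums of a vector and a scalar, are entrywise. We write $\max u$ for the largest entry of $u$, $\delta_x$ for the point mass at $x$, and $\|e\|_{1,\sigma}=\sum_s\sigma_s|e_s|$.

## 3 RAAM: The Robust Bellman Equation

This section describes RAAM in the setting of the theorem, namely the full sample and robustness parameter $\omega=2$. For each cell and action, the adversary picks a distribution on the cell from an $L_1$ ball of radius $\omega$. A ball of radius 2 contains every distribution, so the adversary simply picks the worst state. The robust value function, lifted to $\bar{\mathcal S}$, is therefore the solution $v^-$ of

$$v^-(x)=\max_{p\in\triangle^{\mathcal A}}\ \sum_{a\in\mathcal A}p_a\,\min_{y\sim x}\,(T_av^-)(y), \tag{3.1}$$

where $\triangle^{\mathcal A}$ is the set of distributions on $\mathcal A$. RAAM returns an aggregated policy $\tilde\pi$ that plays a maximizing $p$ in each cell.

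We need only two consequences of (3.1). Taking $p=\tilde\pi(x)$, and $y=x$ in each minimum, gives

$$v^-\le T_{\tilde\pi}v^-. \tag{3.2}$$

For any deterministic aggregated policy $\pi$, putting all the mass of $p$ on $\pi(x)$ gives

$$v^-(x)\ge (T_\pi v^-)(y)\quad\text{for some } y\sim x. \tag{3.3}$$

The following example will supply both the tightness of the bounds and the counterexamples.

**Example 3.1.** *There are three states, with cells $\{x_0\}$ and $\{x_1,x_2\}$. Every transition leads to $x_1$. For a parameter $\eta\in(0,1)$, the rewards of the two actions are:*

| | $x_0$ | $x_1$ | $x_2$ |
|---|---|---|---|
| $a$ | $0$ | $1$ | $-1$ |
| $b$ | $0$ | $-1+\eta$ | $-1+\eta$ |

*Since the next state is always the same, RAAM maximizes the worst immediate reward and plays $b$ on $\{x_1,x_2\}$. From $x_0$ or $x_1$, it is optimal to always play $a$, and this policy has value function $r_a+\gamma/(1-\gamma)$. The loss is $(2-\eta)/(1-\gamma)$ from $x_1$, and $\gamma$ times as much from $x_0$.*

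## 4 Performance Loss Bounds

This section states and proves the main theorem. As in the original proof, $v^\star$ is the value function of the aggregated policy $\pi^\star$. Appendix A shows that this reading is necessary.

**Theorem 4.1.** *Let $\tilde\pi$ be computed by RAAM from the full sample with $\omega=2$. Let $\pi^\star$ be any deterministic aggregated policy, for instance the best one, and let $v^\star=v_{\pi^\star}$.*

*(i) With $\epsilon(v^\star)=\min_{v\in\mathbb R^{\mathcal S}}\|v^\star-\Phi v\|_\infty$,*

$$\rho(\pi^\star)-\rho(\tilde\pi)\le\frac{2\,\epsilon(v^\star)}{1-\gamma}.$$

*(ii) If the MDP has concentration coefficient $C$ for $\mu$, then*

$$\rho(\pi^\star)-\rho(\tilde\pi)\le\frac{2}{1-\gamma}\,\min_{v\in\mathbb R^{\mathcal S}}\|e(v)\|_{1,\sigma},$$

*where $\sigma=\Phi^{\mathsf T}\big((1-\gamma)\alpha+\gamma C\mu\big)$ and $e(v)_s=\max_{x\in\theta^{-1}(s)}\big|(\mathbf I-\gamma P_{\pi^\star})(v^\star-\Phi v)\big|_x$.*

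*Both bounds are tight: for no $\gamma$ can the constant 2 be reduced.*

We first compare the proof with earlier ones. Petrik and Subramanian (2014) bound the robust return by the true return through a linear program over occupancy frequencies. They obtain (i) by constructing a feasible point of a second linear program. For (ii), they pass to a penalized max-min problem, transfer the concentration coefficient to the robust MDP, and invoke an occupancy bound of Petrik (2012). The textbook method for $L_\infty$ aggregation bounds constructs a shifted approximation of the value function and iterates a monotone contraction from it (Bertsekas and Tsitsiklis, 1996; Li and Bertsekas, 2025).

We replace all of these steps by the next lemma, a variant of the classical value iteration estimates of MacQueen (1966) and Porteus (1971). Because its hypothesis involves only the number $\max Ph$, we never need to track the states that the adversary picks or the Markov chain that they generate.

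**Lemma 4.2.** *For any stochastic matrix $P$ and vectors $h,d$,*

$$h\le d+\gamma\max Ph\qquad\text{implies}\qquad h\le d+\frac{\gamma}{1-\gamma}\max Pd .$$

*Proof.* Multiplying the hypothesis by $P$ gives $\max Ph\le\max Pd+\gamma\max Ph$. Solve for $\max Ph$ and substitute into the hypothesis. $\square$

*Proof of Theorem 4.1.* By (3.2), $v^--v_{\tilde\pi}\le\gamma P_{\tilde\pi}(v^--v_{\tilde\pi})$, so the lemma with $d=0$ gives $v^-\le v_{\tilde\pi}$. The loss is thus at most $\alpha^{\mathsf T}(v^\star-v^-)$.

Write $T=T_{\pi^\star}$ and $P=P_{\pi^\star}$. Any vector $u$ satisfies $Tv^-=Tu-\gamma P(u-v^-)$. Hence, by (3.3), each $x$ has some $y\sim x$ with

$$(u-v^-)(x)\le u(x)-(Tu)(y)+\gamma\max P(u-v^-). \tag{4.1}$$

(i) Take $u=v^\star$. Then $u(x)-(Tu)(y)=v^\star(x)-v^\star(y)\le2\epsilon(v^\star)$. The lemma with constant $d=2\epsilon(v^\star)$ gives $v^\star-v^-\le2\epsilon(v^\star)/(1-\gamma)$.

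(ii) For any $v$, take $u=\Phi v$ and $d=\Phi e(v)$. Since $(\mathbf I-\gamma P)(v^\star-u)=Tu-u$, we have $d(x)=\max_{y\sim x}|Tu-u|(y)$. The lemma applies to $h=u-v^-$ by (4.1), because $u(x)=u(y)$. It also applies to $h=v^\star-u$, because this vector satisfies $h=(Tu-u)+\gamma Ph$. Adding the two conclusions and using $d\ge0$,

$$v^\star-v^-\ \le\ 2d+\frac{2\gamma}{1-\gamma}\max Pd\ \le\ 2d+\frac{2\gamma C}{1-\gamma}\,\mu^{\mathsf T}d. \tag{4.2}$$

The $\alpha$-average of the right side is $2\|e(v)\|_{1,\sigma}/(1-\gamma)$.

For tightness, take Example 3.1 with $\pi^\star\equiv a$, $\alpha=\mu=\delta_{x_1}$, and $C=1$. Then $\epsilon(v^\star)=1$ and $e(0)=\sigma=(0,1)$. Both bounds are therefore at most $2/(1-\gamma)$, while the loss is $(2-\eta)/(1-\gamma)$ with $\eta$ arbitrarily small. $\square$

### 4.1 Weights in the $L_1$ Bound

In this section we justify the change of weights in part (ii). The original statement has

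$$\sigma'=\Phi^{\mathsf T}\big(\gamma\alpha+(1-\gamma)\mu\big),$$

whereas the occupancy bound in the original proof has the weights $C\,\Phi^{\mathsf T}((1-\gamma)\alpha+\gamma\mu)$. The latter are at least $\sigma$, since $C\ge1$, so Theorem 4.1 implies the bound with those weights. The printed weights $\sigma'$ equal $\sigma$ when $(\gamma,C)=(1/2,1)$. They fail in every other case.

**Proposition 4.3.** *Let $\gamma\in(0,1)$ and $C\ge1$ with $(\gamma,C)\ne(1/2,1)$. Part (ii) with $\sigma'$ in place of $\sigma$ fails for some three-state MDP and a best aggregated policy $\pi^\star$.*

*Proof.* Suppose that $\gamma\ge1/2$, so that $\gamma C>1-\gamma$. Take Example 3.1 with $\pi^\star\equiv a$, $\alpha=\delta_{x_0}$, and $\mu=C^{-1}\delta_{x_1}+(1-C^{-1})\delta_{x_0}$. Since $e(0)=(0,1)$, the claimed bound is at most $2/C$. The loss $(2-\eta)\gamma/(1-\gamma)$ exceeds this for small $\eta$.

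Suppose that $\gamma<1/2$. Redirect all transitions in the example to $x_0$, and take $\alpha=\delta_{x_1}$ and $\mu=\delta_{x_0}$. The two policies and $e(0)$ are unchanged, so the claimed bound is at most $2\gamma/(1-\gamma)<2$. The loss $2-\eta$ exceeds this for small $\eta$. $\square$

The proposition includes $C=1$, so multiplying the printed bound by $C$ would not repair it.

## 5 Conclusion

Both guarantees for RAAM come from inequality (4.1). Substituting the value function of the comparison policy gives the $L_\infty$ bound, and substituting a vector that is constant on cells gives the $L_1$ bound. The initial distribution enters only in the final averaging, so the estimates hold state by state. The first inequality in (4.2) also gives a residual bound that needs no concentration assumption.

## References

Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

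Guan, Y., Maity, D., and Tsiotras, P. (2026). Performance-driven environment abstraction with multi-timescale learning. arXiv:2606.17377.

Li, Y. and Bertsekas, D. P. (2025). An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.

Lim, S. H. and Autef, A. (2019). Kernel-based reinforcement learning in robust Markov decision processes. In *International Conference on Machine Learning*, PMLR 97, 3973–3981.

MacQueen, J. (1966). A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications*, 14, 38–43.

Munos, R. (2005). Error bounds for approximate value iteration. In *AAAI Conference on Artificial Intelligence*.

Petrik, M. (2012). Approximate dynamic programming by minimizing distributionally robust bounds. In *International Conference on Machine Learning*. arXiv:1205.1782.

Petrik, M. and Subramanian, D. (2014). RAAM: The benefits of robustness in approximating aggregated MDPs in reinforcement learning. In *Advances in Neural Information Processing Systems*, 1979–1987.

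Porteus, E. L. (1971). Some bounds for discounted sequential decision processes. *Management Science*, 18, 7–11.

Russo, D. (2020). Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.

Tsitsiklis, J. N. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 59–94.

Van Roy, B. (2005). TD(0) leads to better policies than approximate value iteration. In *Advances in Neural Information Processing Systems*.

## A Motivation for the Comparison Policy

Theorem 4.1 measures the approximation error on the value function of a deterministic aggregated policy. This appendix explains why. Add to Example 3.1 a third action $c$, with rewards $(0,-1,1)$ and the same transitions. RAAM still plays $b$ on $\{x_1,x_2\}$.

**The value function.** The original statement writes $\bar v^\star$ in the definition of $e(v)$, which might suggest the unconstrained optimal value function. Its proof, however, uses $(\mathbf I-\gamma P_{\pi^\star})v^\star=r_{\pi^\star}$, as we do. The unconstrained reading makes both bounds false. In the enlarged example, the optimal value is $1/(1-\gamma)$ at both $x_1$ and $x_2$, so it lies in the range of $\Phi$ and both bounds would vanish. Yet the loss from $x_1$ is still $(2-\eta)/(1-\gamma)$. The two readings agree whenever $\pi^\star$ is optimal in every state.

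**Randomized policies.** In the enlarged example, make $\alpha$ and all transitions uniform on $\{x_1,x_2\}$. No aggregated policy then has positive return. The even mixture of $a$ and $c$ has value function $0$, so it is a best randomized aggregated policy and has no approximation error. RAAM earns only $(\eta-1)/(1-\gamma)<0$. The theorem therefore cannot allow randomized $\pi^\star$ for RAAM as defined, in which the adversary sees the action.

Randomized $\pi^\star$ is allowed in the $s$-rectangular variant, in which (3.1) becomes

$$v^-(x)=\max_{p\in\triangle^{\mathcal A}}\ \min_{y\sim x}\ \sum_{a\in\mathcal A}p_a\,(T_av^-)(y).$$

Here (3.2) holds as before, and taking $p=\pi(x)$ gives (3.3) for every randomized aggregated $\pi$. The proofs of (i) and (ii) apply unchanged.

## B Related Work

This appendix records the sources of the ideas used above. The algorithm, the theorem, and the plan of bounding the loss through the robust value are due to Petrik and Subramanian (2014). Their Proposition B.1 shows, by induction on value iterates, that robust values lie below true values. Our splitting of $v^\star-v^-$ at $\Phi v$ corresponds to the two residual terms in their proof and in Petrik (2012), where the terms are controlled through occupancy frequencies. Using a concentration coefficient to control errors by a weighted norm follows Munos (2005).

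Part (i) is a one-sided relative of the value error bound of Tsitsiklis and Van Roy (1996) for ordinary aggregation, which Li and Bertsekas (2025) extend to soft aggregation. Absorbing a term that carries a factor $\gamma$ is standard in that literature. What we add is inequality (4.1), which lets this one step prove the entire theorem, including the weighted bound.

Lim and Autef (2019) extend the robust $L_\infty$ guarantee to kernel averagers, with an additional smoothness term. The comparison in Section 4 does not cover the details of their proof for that more general setting. Russo (2020) obtains the same dependence on the horizon for stationary points of policy gradient methods, under an error measure that ranges over all aggregated policies. Guan *et al.* (2026) bound the value error of non-robust aggregation with a separate term for sharing actions within a cell, which is the effect behind the first example of Appendix A.
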